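# Online Constraint Tightening in Stochastic Model Predictive Control: One Kernel for All Smooth, Uniformly Ergodic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression methods for tuning the constraint tightening of a model predictive controller assume that the long-run probability of constraint satisfaction comes from a reproducing kernel Hilbert space (RKHS). For the usual kernels this fails even on a scalar linear plant with Gaussian noise. We construct a kernel for which it can be proved. The kernel is built from moments of the control law and needs no knowledge of the true plant.

We consider memoryless feedback with bounded inputs and uniformly geometrically ergodic closed loops. The transition density and the stage cost are assumed to be smooth in the measured state and the input, with suitable tail bounds. The plant may be nonlinear and may have unmeasured states. We show that the satisfaction probability and the average cost then lie in the RKHS, with a norm bound that does not depend on the size or regularity of the controller family.

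As a consequence, for every $\alpha>0$, a tuner that sees only violation indicators and stage costs achieves cost regret and excess violations of order $T^{1/2+\alpha}$ against the globally best feasible controller. Neither the exponent nor the constant depends on the prediction horizon or the number of parameters. The factor $T^\alpha$ cannot be replaced by any fixed subpolynomial factor. The results concern the amount of data, not computation time.

## I. Introduction

Many controlled systems may leave their constraint set as long as they do so rarely. Stochastic model predictive control expresses this requirement as a chance constraint. Its cheapest implementation runs a deterministic model predictive controller (MPC) on a nominal model and moves each predicted constraint inward by a margin [2]. With horizon $N$ and $d_c$ constraints, there are $Nd_c$ such tightening parameters.

Margins computed from a disturbance model tend to be conservative, so schemes have been developed that adapt them to the observed violations [3]. Capone, Brüdigam and Hirche [1] treat the plant as a black box. They use Gaussian process (GP) regression to learn the map $H$ from the tightening vector to the long-run probability of constraint satisfaction. They assume that $H$, up to a sigmoid, lies in the RKHS of a smooth kernel, and their theorem asserts asymptotic approximate feasibility. They leave open a convergence rate, convergence to the optimum, and learning of the cost. They also note the difficulty of searching over many parameters.

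An RKHS assumption also underlies the guarantees of Bayesian optimization and its constrained versions [4]–[6]. It is a hypothesis about the closed loop rather than the plant, and it is hard to justify [7]. For MPC and the usual kernels it is false in general, because active-set changes and backup strategies give $H$ kinks and jumps (Section VI). Lipschitz continuity, when it holds, yields only regret of order $T^{(d+1)/(d+2)}$ for $d$ parameters [8]. Kernels tailored to controllers have been built from trajectory data [9] and from linear-quadratic models [10]. To our knowledge, none has been shown to contain the closed-loop statistics of a general class of nonlinear plants.

Other methods obtain rates by using the states and inputs inside the loop. Square-root regret is known for constrained linear plants [11], [12], and nearly square-root regret for smooth episodic decision processes with observed state [13]. Search over a policy class has been analyzed for low-rank transitions, at a price that grows with the size of the class [14]. With hidden states, square-root regret against memoryless policies is known for finite models under rank conditions [16]. Under mixing and overlap alone, off-policy evaluation has an exponent that worsens with the mixing time [15].

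This article shows that black-box regression attains a nearly parametric rate on smooth, uniformly ergodic plants, however complicated the controller is. Such a plant responds to a control law only through a sequence of moments of that law, and the influence of these moments decays rapidly. The stationary statistics are smooth functions of the moments. All irregularity is therefore confined to the map from parameters to moments, which the designer knows.

Several ingredients come from earlier work. The invariant measure is known to depend continuously on the policy in the weak topology of relaxed controls [17], and our first theorem is a quantitative counterpart. Its proof uses the classical perturbation theory of Markov chains [18] and the derivative estimates and localization developed for parametric partial differential equations [19], [20]. The kernel is a weighted product kernel in the sense of [21]. The algorithm combines constrained optimism [4], [6] with repeated evaluations [22].

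### A. Contribution and Structure

All results assume memoryless feedback, inputs in a box, uniform geometric ergodicity (Assumption 1), and smoothness with tail bounds (Assumption 2).

(i) For each positive integer $s$, we give an explicit kernel on feedback laws whose information gain is $O(T^{1/s})$. Its RKHS contains the satisfaction probability and the average cost (Theorem 1).

(ii) We show that testing $O(T^{1/s})$ controllers along one trajectory predicts both statistics for the whole family within $T^{-1/2+2/s}$. An optimistic version has regret and excess violations at most $T^{1/2+2/s}$. Neither version needs a waiting time or the mixing constants (Theorem 2).

(iii) Given one strictly feasible controller, we keep the realized violation frequency below the permitted level during learning, after a short initial period, with regret $O(T^{1/2+3/s})$ (Theorem 2).

(iv) We show that the rate cannot be improved to $\sqrt T$ times a fixed subpolynomial factor (Theorem 3).

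Sections II and III give the problem and the assumptions. Section IV presents the kernel and Section V the algorithm. Section VI works out an example, and Section VII concludes. The proofs are in the appendices.

### B. Notation

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. For a measure $\pi$, $\pi g$ is the integral of $g$. The standard normal distribution function is $\Phi$. The Chebyshev polynomials are $\chi_r(t)=\cos(r\arccos t)$. For a multi-index $b$, we put $\chi_b(t)=\prod_j\chi_{b_j}(t_j)$ and $\operatorname{supp}b=\{j:b_j\ne0\}$.

## II. Problem Setup

The plant is a controlled Markov process with state $\xi_t=(x_t,z_t)\in\mathbb R^{d_x}\times\mathcal Z$, input $u_t\in\mathcal U=[-1,1]^{d_u}$ and initial state $\xi_0$. The controller measures $x_t$. The component $z_t$ is not measured and takes values in an arbitrary standard Borel space, which may be a single point. The transition law is unknown.

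Given a measurable constraint function $h$ and a stage cost $l$, put
$$
y_t=\mathbb 1\{h(\xi_t)\le0\},\qquad l_t=l(\xi_t,u_t).
$$
For a risk level $\delta\in(0,1)$, the aim is to minimize the long-run average of $\mathbb E\,l_t$ subject to
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,y_t\ge1-\delta. \tag{1}
$$
A *tuner* selects the controller parameter during a single run, without resets. Our tuner observes only $y_t$ and $l_t$.

## III. Control Strategy and Closed-Loop Behavior

### A. Tightened MPC and other feedback laws

The motivating controller is that of [1], up to indexing. It uses a nominal model $(A,B)$, nominal costs $\tilde l,\tilde l_N$ and nominal constraints $\tilde h$. Given a measurement $x$ and tightenings $\gamma=(g_1,\dots,g_N)$, it solves
$$
\begin{aligned}
\min\ &\sum_{\tau=0}^{N-1}\tilde l(\bar x_\tau,\bar u_\tau)+\tilde l_N(\bar x_N)+c_{\rm sl}\sum_{\tau=1}^N|e_\tau|^2\\
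\text{s.t. }&\bar x_0=x,\quad \bar x_{\tau+1}=A\bar x_\tau+B\bar u_\tau,\quad \bar u_\tau\in\mathcal U,\\
&\tilde h(\bar x_\tau)\le-g_\tau+e_\tau,\quad e_\tau\ge0\quad(1\le\tau\le N),\\
&e_\tau=0\quad(\tau>\tau^*).
\end{aligned}\tag{2}
$$
The backup index $\tau^*\in\{0,\dots,N\}$ is the smallest one that makes (2) feasible. The first optimal input is $u_\gamma(x)$.

Our proofs do not use this structure. From now on, $\Gamma$ is any index set and each $u_\gamma:\mathbb R^{d_x}\to\mathcal U$, $\gamma\in\Gamma$, is any known Borel map. Thus $\gamma$ may also contain weights, the nominal model, the horizon, or a tightening that is itself a function of $x$.

### B. Closed-loop dynamics for a fixed parameter

Write $\mathcal Pg(\xi,u)=\mathbb E[g(\xi_{t+1})\mid\xi_t=\xi,u_t=u]$ and $P_\gamma g(\xi)=\mathcal Pg(\xi,u_\gamma(x))$.

**Assumption 1.** There are $M\ge1$, $\varphi\in(0,1)$ and a measurable function $V\ge1$, continuous in $x$, with $V(\xi_0)\le M$ and the following property. For every $\gamma\in\Gamma$, we have $P_\gamma V\le\varphi V+M$, and $P_\gamma$ has a stationary law $\pi_\gamma$ such that
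$$
|P_\gamma^tg(\xi)-\pi_\gamma g|\le M\varphi^tV(\xi)\qquad\text{for all }t\ge0,\ \text{all }\xi,\ \text{and all }|g|\le V. \tag{3}
$$

The drift, minorization and aperiodicity conditions used in [1], with constants common to all $\gamma$, imply (3) by [23, Theorem 1.1]. The long-run satisfaction probability, the average cost and the optimal value are
$$
H(\gamma)=\pi_\gamma\{h\le0\},\qquad J(\gamma)=\int l(\xi,u_\gamma(x))\,\pi_\gamma(d\xi),\qquad J^*=\inf\{J(\gamma):H(\gamma)\ge1-\delta\}.
$$

We impose no regularity on $H$, $J$ or $u_\gamma$. The second assumption concerns only the plant and the cost.

**Assumption 2.** There is a Markov kernel $\nu$ on $\mathcal Z$ such that the next state $\xi'=(x',z')$ has law $p(\xi'\mid\xi,u)\,dx'\,\nu(z,dz')$. The density $p$ is infinitely differentiable in $(x',x,u)$, and $l$ is infinitely differentiable in $(x,u)$. For each $k\ge1$ there is $M_k$ such that all derivatives $\partial^a$ in these variables, of order at most $k$, satisfy
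$$
|\partial^ap(\xi'\mid\xi,u)|\le\frac{M_k}{(1+|x'|)^k}\,\frac{V(\xi)}{V(\xi')},\qquad|\partial^al(\xi,u)|\le M_kV(\xi)^{1/k}. \tag{4}
$$

No smoothness in $z$ is required. The tuner knows none of $V,\nu,M,\varphi,M_k$.

**Example 1.** Let $\xi\in\mathbb R^{d_x+d_z}$ and
$$
\xi_{t+1}=A_0\xi_t+f_0(\xi_t,u_t)+w_t.
$$
Here $A_0$ is Schur stable and $w_t$ is independent, identically distributed, nondegenerate Gaussian noise. The map $f_0$ is bounded and measurable, with bounded derivatives of every order in $(x,u)$.Choose a norm with $|A_0\xi|_*\le r|\xi|_*$ for some $r\in(0,1)$, and put $V=e^{|\xi|_*}$. Then $\mathcal PV\le cV^r$ for all inputs, and the transition density is bounded below on compact sets, uniformly in the input. By [23], Assumption 1 holds with common constants for *all* feedback laws.

Write $w=\xi'-A_0\xi-f_0(\xi,u)$. For every $q$,
$$
(1+|\xi'|)^qV(\xi')\le c_qe^{|\xi'|_*/r}\le c_q'V(\xi)e^{|w|_*/r}.
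$$
Each derivative of the Gaussian density is $O(e^{-|w|_*/r})$. Hence (4) holds for any polynomial cost, if $\nu$ is given a fixed density proportional to $(1+|z'|)^{-d_z-1}$. This class includes the DC-DC converter of [1] with Gaussian noise.

**Example 2.** Let $\eta_{t+1}=f(\eta_t,\tilde u_t,w_t)$, with any measurable $f$ and any independent, identically distributed disturbance. Suppose that $x_t$ is a bounded output $o(\eta_t)$ plus independent Gaussian noise with density $p_v$. Suppose also that the applied input $\tilde u_t$ has a density $q(\cdot\mid u_t)$ on $\mathcal U$ that is bounded, with bounded derivatives of every order in $u_t$.

Put $z_t=(\eta_t,\tilde u_{t-1})$, and let $\nu$ be its transition law under a uniformly distributed applied input. Then
$$
p=2^{d_u}q(\tilde u\mid u)\,p_v(x'-o(\eta')).
$$
The density bound in (4) holds with $V\equiv1$. Smooth sensor and actuator noise therefore give this bound however rough the plant is. Assumption 1 and the cost bound must be checked separately.

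In what follows, a *constant* is a number depending only on $d_x,d_u,M,\varphi,(M_k)$ and the integer $s$ introduced next. The letter $C$ denotes constants. They have no further dependence on $\Gamma$ or on the laws $u_\gamma$.

## IV. Learning the Closed-Loop Statistics

We describe a control law by its local polynomial moments. For $i\in\mathbb Z^{d_x}$ and $b\in\mathbb N_0^{d_x+d_u}$, let
$$
\mu_{i,b}(\gamma)=2^{-d_x}\int_{[-1,1]^{d_x}}\chi_b\big(x,u_\gamma(2i+x)\big)\,dx\ \in[-1,1]. \tag{5}
$$
Enumerate the pairs $(i,b)$ as $j=1,2,\dots$ in nondecreasing order of $\max(|i|_\infty,|b|_\infty)$, and write $\mu(\gamma)=(\mu_j(\gamma))_{j\ge1}$. These numbers can be computed from the controller alone.

For an integer $s\ge1$, define
$$
k_s(\gamma,\gamma')=\prod_{j\ge1}\Big(1+\sum_{r\ge1}(jr)^{-2s}\,\chi_r(\mu_j(\gamma))\,\chi_r(\mu_j(\gamma'))\Big). \tag{6}
$$
Expanding the product gives $k_s(\gamma,\gamma')=\langle\phi(\gamma),\phi(\gamma')\rangle_{\ell^2}$. The features are indexed by the finitely supported multi-indices $\kappa$:
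$$
\phi_\kappa(\gamma)=\sqrt{\lambda_\kappa}\,\chi_\kappa(\mu(\gamma)),\qquad\lambda_\kappa=\prod_{j\in\operatorname{supp}\kappa}(j\kappa_j)^{-2s}.
$$
The expansion converges absolutely, because
$$
\sum_\kappa\lambda_\kappa\le\sum_\kappa\lambda_\kappa^{1/s}=\prod_{j\ge1}\Big(1+\frac{\pi^2}{6j^2}\Big)\le e^{\pi^4/36}<15. \tag{7}
$$
The RKHS $\mathcal H_s$ consists of the functions $\langle\theta,\phi(\cdot)\rangle$ with $\theta\in\ell^2$. The norm of a function is the least norm of such a $\theta$.

**Theorem 1.** *Fix $s\ge1$.*

*(a) Under Assumptions 1 and 2, $H$ and $J$ belong to $\mathcal H_s$, and their norms are at most a constant.*

*(b) For all $\gamma_1,\dots,\gamma_T\in\Gamma$, with repetitions allowed,*
$$
\log\det\big(I+[k_s(\gamma_t,\gamma_{t'})]_{t,t'\le T}\big)\le15\,s\,T^{1/s}.
$$

*Proof.* See Appendix A. ∎

The left side in (b) is twice the information gain of GP regression with unit noise variance [4]. So the space is large enough to contain the statistics of every admissible plant, and small enough to be learned at a nearly parametric rate.

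## V. Online Update of the Parameters

The tuner performs consecutive experiments. Experiment $i$ applies $u_{\gamma_i}$ for $n_i$ steps and records the averages $\bar y_i$ and $\bar l_i$ of $y_t$ and $l_t$.

After $i$ completed experiments, let $K_i$ be the kernel matrix of $\gamma_1,\dots,\gamma_i$. Put $v_i(\gamma)=(k_s(\gamma,\gamma_e))_{e\le i}$ and $G_i=K_i+\operatorname{diag}(1/n_1,\dots,1/n_i)$. We use the GP regression formulas
$$
\begin{aligned}
\hat H_i(\gamma)&=v_i(\gamma)^\top G_i^{-1}(\bar y_e)_{e\le i},\qquad
\hat J_i(\gamma)=v_i(\gamma)^\top G_i^{-1}(\bar l_e)_{e\le i},\\
\sigma_i(\gamma)^2&=k_s(\gamma,\gamma)-v_i(\gamma)^\top G_i^{-1}v_i(\gamma),
\end{aligned}\tag{8}
$$
where the terms involving $v_0$ are zero.

**Algorithm 1.** The inputs are $T$, $s$, $\delta$ and a choice of rule. Put $\beta=T^{1/s}$. For $i=1,2,\dots$:

1. Select $\gamma_i$ by the chosen rule.
   - *Exploratory rule:* take any $\gamma_i$ with $\sigma_{i-1}(\gamma_i)\ge\frac12\sup_\Gamma\sigma_{i-1}$.
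   - *Optimistic rule:* minimize $\hat J_{i-1}-\beta\sigma_{i-1}$ to within $1/T$, subject to $\hat H_{i-1}+\beta\sigma_{i-1}\ge1-\delta$. If this is infeasible, choose arbitrarily.
2. Apply $u_{\gamma_i}$ for $n_i=\lceil\sigma_{i-1}(\gamma_i)^{-2}\rceil$ steps and update (8).

Stop at time $T$, interrupting the last experiment if necessary. Return the estimates $\hat H,\hat J$ from the completed experiments.

We take all selections to be measurable. Performance during learning is measured by the regret and the excess number of violations,
$$
R_t=\sum_{\tau<t}(l_\tau-J^*),\qquad W_t=\sum_{\tau<t}(1-y_\tau-\delta).
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $s\ge7$. Algorithm 1 starts at most $23sT^{1/s}$ experiments. There is a constant $T_0$ such that, for $T\ge T_0$, each of the following holds with probability at least $1-1/T$.*

*(a) Under the exploratory rule, with $\varepsilon=T^{-1/2+2/s}$,*
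$$
\sup_\Gamma|\hat H-H|\le\varepsilon,\qquad\sup_\Gamma|\hat J-J|\le\varepsilon.
$$
*If some $\gamma$ has $H(\gamma)\ge1-\delta+2\varepsilon$, then the set $\{\hat H\ge1-\delta+\varepsilon\}$ is nonempty. Every $\varepsilon$-minimizer $\hat\gamma$ of $\hat J$ on this set satisfies*
$$
H(\hat\gamma)\ge1-\delta,\qquad J(\hat\gamma)\le\inf\{J(\gamma):H(\gamma)\ge1-\delta+2\varepsilon\}+3\varepsilon.
$$

*(b) If some $\gamma$ has $H(\gamma)\ge1-\delta$, then under the optimistic rule*
$$
\max(R_t,W_t)\le T^{1/2+2/s}\qquad\text{for all }t\le T.
$$

*(c) Suppose a parameter $\gamma_0$ with $\Delta=H(\gamma_0)-(1-\delta)>0$ is known. Apply it for the first $\lceil T^{1/2+3/s}\rceil$ steps, then run the optimistic rule until time $T$. With $T_0$ now also depending on $\Delta$,*
$$
R_T\le CT^{1/2+3/s},\qquad W_t\le0\quad\text{for all }t\in[T^{1/s},T].
$$

*In case (b), we also have $\mathbb ER_T\le2T^{1/2+2/s}$.*

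*Proof.* See Appendix B. ∎

Because the size of $\Gamma$ plays no role, we may let it contain every feedback law. When the whole state is measured, the benchmark is then the optimum of the chance-constrained problem itself.

**Corollary 1.** *Consider Example 1 with a polynomial cost and no unmeasured state. Let $\Gamma$ consist of all Borel feedback laws, and suppose one of them has $H>1-\delta$. Then Theorem 2 applies, and every causal, possibly randomized policy satisfying (1) has $\liminf_TT^{-1}\sum_{t<T}\mathbb El_t\ge J^*$.*

*Proof.* See Appendix B. ∎

Finally, the form of the rate is sharp, already for one tightening parameter.

**Theorem 3.** *Let $a_T\ge1$ satisfy $a_T=T^{o(1)}$. There are a scalar MPC of the form (2), a risk level $\delta$, and numbers $M,\varphi,(M_k)$ with the following property. For all large $T$ and every tuner, even one that observes the state, some plant satisfies Assumptions 1 and 2 with these numbers and has $\mathbb ER_T\ge a_T\sqrt T$. Every tightening is strictly feasible for this plant.*

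*Proof.* See Appendix C. ∎

### A. Discussion

Theorem 2 needs no monotonicity, convexity or continuity in $\gamma$. It uses every sample, including those taken immediately after a parameter change. The regression in (8) involves only $O(T^{1/s})$ data points.

The constants from our proof are very large. They grow rapidly with $s$, $d_x$, $d_u$, the mixing time and the derivative bounds. We also assume exact kernel evaluations and global solution of the selection problems, and we make no claim about the computational cost of either.

Controllers with internal state are not covered. Neither is the uniform disturbance used in [1], unless sensor and actuator noise are present as in Example 2. Some smoothness is necessary. Taking $D=T$ in Appendix C gives linear regret for plants that satisfy Assumption 1 and the undifferentiated bounds in (4) uniformly.

## VI. Analytical Example

Let $x_{t+1}=u_t+w_t$ with standard Gaussian $w_t$, and let $h(x)=\tilde h(x)=x$. In (2), use the exact model with $N=1$, $\tilde l=u^2$, $\tilde l_N=x^2$ and $\Gamma=[-1,2]$.

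For $\gamma\le1$, the problem is feasible without slack and $u_\gamma=-\max(\gamma,0)$. For $\gamma>1$, the backup minimizes $2u^2+c_{\rm sl}(u+\gamma)^2$ over $[-1,1]$. Therefore
$$
H(\gamma)=\begin{cases}\Phi(\max(\gamma,0)),&\gamma\le1,\\[2pt] \Phi\Big(\min\Big(1,\dfrac{c_{\rm sl}\gamma}{c_{\rm sl}+2}\Big)\Big),&\gamma>1.\end{cases}
$$

This function has a kink at $0$ and, for every finite $c_{\rm sl}$, a downward jump at $1$. Functions in the RKHS of a continuous kernel are continuous. So the RKHS assumption of [1] fails here for every continuous kernel and sigmoid. The kink alone rules out smooth kernels combined with differentiable sigmoids.

The plant nevertheless belongs to Example 1, so Theorem 1 applies. Indeed, one of the moments (5) equals $u_\gamma$, and $H=\Phi(-u_\gamma)$ is a smooth function of that moment.

## VII. Conclusion

For smooth, uniformly ergodic plants under bounded memoryless feedback, the RKHS assumption behind regression-based tuning holds once the kernel compares moments of control laws. Tightening parameters can then be optimized globally from violation indicators and costs, at a nearly parametric rate that does not depend on how many there are. Useful values of the constants, efficient selection rules and controllers with memory remain open.

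## Appendix A: Proof of Theorem 1

We show that the closed-loop operator is linear in the moments and that the stationary means solve a uniformly invertible linear equation. Differentiating this equation bounds the Chebyshev coefficients of $H$ and $J$ as functions of the moments.

The Chebyshev coefficients of a continuous function $f$ on $[-1,1]^D$ are
$$
c_b(f)=\frac{2^{|\operatorname{supp}b|}}{(2\pi)^D}\int_{[0,2\pi]^D}f(\cos t_1,\dots,\cos t_D)\prod_j\cos(b_jt_j)\,dt.
$$
If they are absolutely summable, then $f=\sum_bc_b(f)\chi_b$.

**Lemma 1.** *For each $r\ge1$ there is $C_r$, independent of $D$, such that for every $S\subseteq\operatorname{supp}b$,*
$$
|c_b(f)|\le2^{|\operatorname{supp}b|}\prod_{j\in S}\frac{C_r}{b_j^r}\ \max_a\sup|\partial^af|.
$$
*The maximum is over multi-indices with $\operatorname{supp}a=S$ and $|a|_\infty\le r$, and $f$ is assumed to be of class $C^{r|S|}$.*

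*Proof.* Integrate by parts $r$ times in each $t_j$ with $j\in S$. Periodicity removes the boundary terms. In one variable,
$$
\partial_t^r[f(\cos t)]=\sum_{a=1}^rq_{r,a}(t)f^{(a)}(\cos t)
$$
for fixed trigonometric polynomials $q_{r,a}$. Take $C_r=\sum_a\sup|q_{r,a}|$. ∎

Put $\ell=(2d_x+d_u)(s+3)$. Let $\mathcal B$ be the Banach space of measurable functions $Q(\xi,u)$ that are $C^\ell$ in $(x,u)$ and have finite norm
$$
\|Q\|=\max_{\text{order of }a\,\le\,\ell}\ \sup_{\xi,u}\frac{|\partial^aQ(\xi,u)|}{V(\xi)}.
$$
It contains $1$ and $l$. By (4), we may differentiate under the integral defining $\mathcal P$. This gives, for measurable $g$,
$$
\|\mathcal Pg\|\le C\sup(|g|/V). \tag{9}
$$
Define
$$
Q^\gamma(\xi)=Q(\xi,u_\gamma(x)),\qquad\mathcal L_\gamma Q=\mathcal PQ^\gamma,\qquad\bar\pi_\gamma Q=\pi_\gamma Q^\gamma.
$$
Then $\mathcal L_\gamma1=1$ and $\bar\pi_\gamma\mathcal L_\gamma=\bar\pi_\gamma$. Moreover,
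$$
H(\gamma)=\bar\pi_\gamma\big(\mathcal P\mathbb 1\{h\le0\}\big),\qquad J(\gamma)=\bar\pi_\gamma l. \tag{10}
$$
Both functions on the right are independent of $\gamma$ and have norm at most $C$.

**Lemma 2.** *There are operators $\mathcal A_j$ on $\mathcal B$, independent of $\gamma$, and a constant $C_0$ such that*
$$
\|\mathcal A_j\|\le C_0j^{-s-3},\qquad\mathcal L_\gamma=\sum_{j\ge1}\mu_j(\gamma)\mathcal A_j.
$$

*Proof.* For $i\in\mathbb Z^{d_x}$ and $(w,v)\in[-1,1]^{d_x}\times\mathcal U$, put
$$
f_i(w,v;\xi,u)=2^{d_x}\int Q\big((2i+w,z'),v\big)\,p\big((2i+w,z')\mid\xi,u\big)\,\nu(z,dz').
$$
Consider any derivative of $f_i$ of order at most $\ell$ in $(w,v)$ and at most $\ell$ in $(x,u)$. By the product rule and (4) with $k=2\ell$, it is bounded by $C\|Q\|(1+|i|_\infty)^{-\ell}V(\xi)$. The factor $V(\xi')$ contributed by $Q$ cancels the denominator in (4).

Define $\mathcal A_{i,b}Q(\xi,u)=c_b(f_i(\cdot\,;\xi,u))$. Apply Lemma 1 to $f_i$ and its derivatives in $(x,u)$, with $r=\ell$. Let $S$ consist of the index of a largest entry of $b$, or be empty if $b=0$. We obtain
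$$
\|\mathcal A_{i,b}\|\le C(1+|i|_\infty)^{-\ell}(1+|b|_\infty)^{-\ell}.
$$
The position $j$ of $(i,b)$ in the enumeration is at most $(2\max(|i|_\infty,|b|_\infty)+1)^{2d_x+d_u}$. The choice of $\ell$ now gives the norm bound.

Splitting $\mathbb R^{d_x}$ into cubes yields
$$
\mathcal L_\gamma Q(\xi,u)=\sum_i2^{-d_x}\int_{[-1,1]^{d_x}}f_i\big(w,u_\gamma(2i+w);\xi,u\big)\,dw.
$$
Insert the absolutely convergent Chebyshev series of each $f_i$ and use (5). ∎

Let $\Lambda Q=Q(\xi_0,0)$, so that $\|\Lambda\|\le M$. Define $\mathcal S_\gamma Q=Q-\mathcal L_\gamma Q+(\Lambda Q)1$.

**Lemma 3.** *Each $\mathcal S_\gamma$ is invertible, $\|\mathcal S_\gamma^{-1}\|\le C_1$ for a constant $C_1$, and $\Lambda\mathcal S_\gamma^{-1}=\bar\pi_\gamma$.*

*Proof.* Taking $t=0$, $g=V$ and $\xi=\xi_0$ in (3) gives $\pi_\gamma V\le M+M^2$. For $t\ge1$,
$$
\mathcal L_\gamma^tQ-\bar\pi_\gamma Q=\mathcal P\big(P_\gamma^{t-1}Q^\gamma-\pi_\gamma Q^\gamma\big).
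$$
Together with (3) and (9), these facts give
$$
\|\mathcal L_\gamma^tQ-\bar\pi_\gamma Q\|\le C\varphi^t\|Q\|\qquad(t\ge0). \tag{11}
$$

Given $g\in\mathcal B$, put $\tilde g=\sum_{t\ge0}(\mathcal L_\gamma^tg-\bar\pi_\gamma g)$ and $Q=\tilde g-\Lambda\tilde g+\bar\pi_\gamma g$. Then $\|Q\|\le C\|g\|$, $\Lambda Q=\bar\pi_\gamma g$, and $Q-\mathcal L_\gamma Q=g-\bar\pi_\gamma g$. Hence $\mathcal S_\gamma Q=g$.

For injectivity, suppose $\mathcal S_\gamma Q=0$. Applying $\bar\pi_\gamma$ gives $\Lambda Q=0$, so $Q=\mathcal L_\gamma Q$. By (11), $Q$ is a constant function, and therefore zero. ∎

*Proof of Theorem 1(a).* Let $g$ be either of the two functions in (10).

*Step 1: extension to arbitrary moment vectors.* Choose constants $j_0$ and $\rho>0$ such that
$$
2C_0\sum_{j>j_0}j^{-s-3}\le\frac1{4C_1},\qquad3\rho C_0\sum_{j\ge1}j^{-s-3}\le\frac1{4C_1}.
$$
Let $\mathcal K=\{(\mu_j(\gamma))_{j\le j_0}:\gamma\in\Gamma\}$, and measure distances in $\mathbb R^{j_0}$ in the maximum norm.

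For $D\ge j_0$, let $\Omega_D$ be the set of $m\in[-1,1]^D$ whose first $j_0$ coordinates are at distance less than $3\rho$ from $\mathcal K$. Define
$$
\mathcal S(m)Q=Q-\sum_{j\le D}m_j\mathcal A_jQ+(\Lambda Q)1.
$$
By Lemma 2, each $m\in\Omega_D$ has some $\gamma$ with $\|\mathcal S(m)-\mathcal S_\gamma\|\le1/(2C_1)$. The Neumann series gives $\|\mathcal S(m)^{-1}\|\le2C_1$. Thus
$$
F(m)=\Lambda\mathcal S(m)^{-1}g
$$
is smooth on $\Omega_D$.

*Step 2: derivative bounds independent of $D$.* We have $\partial_j\mathcal S^{-1}=\mathcal S^{-1}\mathcal A_j\mathcal S^{-1}$. By induction, a derivative $\partial^a\mathcal S^{-1}$ of order $n=\sum_ja_j$ is a sum of $n!$ products. Each product contains $n+1$ factors $\mathcal S^{-1}$ and $a_j$ factors $\mathcal A_j$. Therefore
$$
|\partial^aF|\le C\,n!\prod_j\big(2C_1C_0j^{-s-3}\big)^{a_j}.
$$
Since $\sum_j1/(2j^2)<1$, the multinomial theorem gives $n!\le\prod_ja_j!\,(2j^2)^{a_j}$. So there is a constant $C_2$ such that, on $\Omega_D$,
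$$
|\partial^aF|\le C\prod_{j\in\operatorname{supp}a}C_2j^{-s-1}\qquad\text{whenever }|a|_\infty\le s+1. \tag{12}
$$

*Step 3: cutoff.* Convolve the indicator of the open $\rho$-neighborhood of $\mathcal K$ with a fixed smooth probability density supported in the open ball of radius $\rho$. The result $\psi$ equals one on $\mathcal K$ and vanishes at distance at least $2\rho$ from it. Its derivatives have bounds that do not depend on $\mathcal K$.

The function $F_D(m)=\psi(m_1,\dots,m_{j_0})F(m)$, extended by zero outside $\Omega_D$, is smooth on $[-1,1]^D$. It satisfies (12) with a larger constant $C$, because the product rule affects only the first $j_0$ coordinates.

*Step 4: the norm.* Lemma 1, with $r=s+1$ and $S=\operatorname{supp}\kappa$, gives a constant $C_3$ such that
$$
|c_\kappa(F_D)|\le C\prod_{j\in\operatorname{supp}\kappa}C_3(j\kappa_j)^{-s-1}.
$$
These coefficients are absolutely summable. Put $\theta^D_\kappa=c_\kappa(F_D)/\sqrt{\lambda_\kappa}$ if $\operatorname{supp}\kappa\subseteq\{1,\dots,D\}$, and $\theta^D_\kappa=0$ otherwise. Then
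$$
\|\theta^D\|_{\ell^2}^2\le C^2\prod_{j\ge1}\Big(1+C_3^2\sum_{r\ge1}(jr)^{-2}\Big),
$$
and the right side is a finite constant.

For every $\gamma$, Lemmas 2 and 3 give
$$
\langle\theta^D,\phi(\gamma)\rangle=F_D\big(\mu_1(\gamma),\dots,\mu_D(\gamma)\big)\longrightarrow\Lambda\mathcal S_\gamma^{-1}g=\bar\pi_\gamma g\qquad(D\to\infty).
$$
Any weak subsequential limit $\theta$ of $\theta^D$ obeys the same norm bound. It satisfies $\langle\theta,\phi(\gamma)\rangle=\bar\pi_\gamma g$ for all $\gamma$. ∎

*Proof of Theorem 1(b).* First retain finitely many features. The determinant then equals $\det(I+\sum_t\phi(\gamma_t)\phi(\gamma_t)^\top)$. By Hadamard's inequality and $|\chi_\kappa|\le1$, it is at most $\prod_\kappa(1+T\lambda_\kappa)$. This bound passes to the limit as all features are included. Now use $\log(1+t)\le st^{1/s}$ and (7). ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

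We first bound the averaging error in an experiment, including its transient.

**Lemma 4.** *Let $\mathcal E$ be the following event. For every experiment $i$ and every $n$ up to its actual length, the sums of $y_t-H(\gamma_i)$ and of $l_t-J(\gamma_i)$ over its first $n$ steps have modulus at most $T^{1/(4s)}\sqrt n$. Then $\Pr(\mathcal E)\ge1-CT^{-2}$. The initial run in Theorem 2(c) may be counted as an experiment.*

*Proof.* Put $q=16s$ and fix $\gamma$. Let $g$ be $\mathbb 1\{h\le0\}$ or $l^\gamma$, so that $|g|\le CV^{1/q}$. Hölder's inequality for the measure $|P_\gamma^t(\xi,\cdot)-\pi_\gamma|$, together with (3), gives
$$
|P_\gamma^tg(\xi)-\pi_\gamma g|\le C\varphi^{t/q}V(\xi)^{1/q}.
$$
Hence $\tilde g=\sum_{t\ge0}(P_\gamma^tg-\pi_\gamma g)$ satisfies $|\tilde g|\le CV^{1/q}$.

For a chain $(X_t)$ with kernel $P_\gamma$ and $X_0=\xi$,
$$
\sum_{t<n}\big(g(X_t)-\pi_\gamma g\big)=\tilde g(X_0)-\tilde g(X_n)+\sum_{t=1}^n\big(\tilde g(X_t)-P_\gamma\tilde g(X_{t-1})\big).
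$$
The last sum is a martingale, and the drift condition gives $\mathbb EV(X_t)\le CV(\xi)$. By the Burkholder and Minkowski inequalities, the $q$th absolute moment of the left side is at most $Cn^{q/2}V(\xi)$. The probability that its modulus exceeds $T^{1/(4s)}\sqrt n$ is thus at most $CT^{-4}V(\xi)$.

The drift condition is common to all parameters, so $\mathbb EV(\xi_t)\le C$ along the actual run. The parameter and length of an experiment are determined when it starts. Condition on the history at each possible starting time, and take a union bound over the at most $T^2$ pairs of starting time and $n$. ∎

**Lemma 5.** *Algorithm 1 starts at most $\bar I=23sT^{1/s}$ experiments, and $\sigma_{i-1}(\gamma_i)\le4/\sqrt{n_i}$ for each of them. If $T$ exceeds a constant, then on $\mathcal E$,*
$$
|\hat H_i-H|\le\beta\sigma_i,\qquad|\hat J_i-J|\le\beta\sigma_i
$$
*on all of $\Gamma$, for $i=0$ and after every completed experiment.*

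*Proof.* Put $\phi_e=\phi(\gamma_e)$ and $Z_i=I+\sum_{e\le i}n_e\phi_e\phi_e^\top$. The matrix inversion lemma turns (8) into
$$
\sigma_i(\gamma)^2=\langle\phi(\gamma),Z_i^{-1}\phi(\gamma)\rangle,\qquad\hat H_i(\gamma)=\Big\langle\phi(\gamma),Z_i^{-1}\sum_{e\le i}n_e\bar y_e\phi_e\Big\rangle.
$$
In particular, $\sigma_i$ is nonincreasing in $i$, and $0<\sigma_i^2\le15$. The choice of $n_i$ gives $1\le n_i\sigma_{i-1}(\gamma_i)^2\le16$.

Each completed experiment multiplies $\det Z_{i-1}$ by $1+n_i\sigma_{i-1}(\gamma_i)^2\ge2$. Apply Theorem 1(b) with $\gamma_e$ repeated $n_e$ times. At most $15sT^{1/s}/\log2\le22sT^{1/s}$ experiments are completed, and at most one more is started.

By Theorem 1(a), $H=\langle\theta,\phi\rangle$ with $\|\theta\|\le C$. Put $r_e=\bar y_e-H(\gamma_e)$. Then
$$
\hat H_i(\gamma)-H(\gamma)=\Big\langle Z_i^{-1}\phi(\gamma),\ \sum_{e\le i}n_er_e\phi_e-\theta\Big\rangle.
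$$
The vector $w=Z_i^{-1}\phi(\gamma)$ satisfies $\|w\|^2+\sum_en_e\langle w,\phi_e\rangle^2=\sigma_i(\gamma)^2$. By the Cauchy–Schwarz inequality, on $\mathcal E$,
$$
|\hat H_i(\gamma)-H(\gamma)|\le\sigma_i(\gamma)\Big(\|\theta\|^2+\sum_{e\le i}n_er_e^2\Big)^{1/2}\le\sigma_i(\gamma)\big(C+T^{1/(4s)}\sqrt{\bar I}\big).
$$
The last factor is $O(T^{3/(4s)})$, so it is at most $\beta$ for large $T$. The same argument applies to $J$. ∎

*Proof of Theorem 2.* Choose $T_0$ so that $\Pr(\mathcal E)\ge1-1/T$ and Lemma 5 applies, and enlarge it as needed below. We work on $\mathcal E$.

(a) Some experiment $i$ lasts at least $T/\bar I$ steps. For this experiment, the exploratory rule gives
$$
\sup_\Gamma\sigma_{i-1}\le2\sigma_{i-1}(\gamma_i)\le8\sqrt{\bar I/T}.
$$
The final $\sigma$ is no larger. Both errors are therefore at most $8\beta\sqrt{\bar I/T}\le CT^{-1/2+3/(2s)}\le\varepsilon$.

It follows that
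$$
\{H\ge1-\delta+2\varepsilon\}\subseteq\{\hat H\ge1-\delta+\varepsilon\}\subseteq\{H\ge1-\delta\}.
$$
For every $\gamma$ in the first set, $J(\hat\gamma)\le\hat J(\hat\gamma)+\varepsilon\le\hat J(\gamma)+2\varepsilon\le J(\gamma)+3\varepsilon$.

(b) Every feasible parameter satisfies the optimistic constraint, and its optimistic cost is at most its true cost. Hence
$$
J(\gamma_i)\le J^*+2\beta\sigma_{i-1}(\gamma_i)+1/T,\qquad H(\gamma_i)\ge1-\delta-2\beta\sigma_{i-1}(\gamma_i).
$$
Fix $t\le T$, and let $n_i'\le n_i$ be the number of steps of experiment $i$ before time $t$. Lemma 5 gives $n_i'\sigma_{i-1}(\gamma_i)\le4\sqrt{n_i'}$. Using $\mathcal E$,
$$
\max(R_t,W_t)\le1+\big(8\beta+T^{1/(4s)}\big)\sum_i\sqrt{n_i'}\le1+9\beta\sqrt{\bar IT}\le T^{1/2+2/s}.
$$
For the expectation, $l^2\le CV$ and $|J^*|\le C$ imply $\mathbb ER_T^2\le CT^2$. So the complement of $\mathcal E$ contributes at most $CT\Pr(\mathcal E^c)^{1/2}\le C$.

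(c) Put $T_1=\lceil T^{1/2+3/s}\rceil$, which is less than $T$ for large $T$ because $s\ge7$. For $T^{1/s}\le t\le T_1$ and large $T$,
$$
W_t\le-\Delta t+T^{1/(4s)}\sqrt t\le-\Delta t/2.
$$
By the proof of (b), the remaining run adds at most $T^{1/2+2/s}\le\Delta T_1/2$ to $W_t$ at any later time. The initial run adds at most $CT_1$ to the regret. ∎

*Proof of Corollary 1.* This is a standard relaxed-control argument. Fix a causal policy satisfying (1), and take horizons along which its average cost tends to its lower limit.

The expected occupation measures of $(x_t,u_t)$ have bounded $V$-moment. A subsequence therefore converges weakly to a probability measure $\omega$. Since $l$ is continuous and $l^2\le CV$, the average cost tends to $\omega l$. For bounded measurable $g$, the function $\mathcal Pg$ is bounded and continuous. It follows that one transition from $\omega$ reproduces its state marginal, and that $\omega(\mathcal P\mathbb 1\{h\le0\})\ge1-\delta$.

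Mix $\omega$ with the stationary occupation measure of a strictly feasible law, giving the latter an arbitrarily small weight. Disintegrating the mixture gives a randomized stationary law with $H>1-\delta$ and cost arbitrarily close to $\omega l$. Example 1 and Lemmas 2 and 3 hold for this law, once $Q^\gamma$ and (5) are averaged over the random input.

On each cube, deterministic laws are weakly dense among randomized laws [24, Chapter IV]. So there is a sequence of deterministic laws whose moments all converge to those of the randomized law. Their operators converge in norm by Lemma 2, and their values of $H$ and $J$ converge by Lemma 3. They are eventually feasible, which gives $J^*\le\omega l$. ∎

## Appendix C: Proof of Theorem 3

We embed the standard multi-armed bandit argument [25]. Let $h(x)=\tilde h(x)=x$, $l=\tilde l=\tilde l_N=(x-1)^2$, $x_0=3$ and $\delta=0.9$. In (2), take $A=0$, $B=1$, $N=1$ and $\Gamma=[0,1]$. Then $u_\gamma=-\gamma$.

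Fix a smooth function $\zeta:\mathbb R\to[0,1]$ with support in $(0,1)$ and maximum one. Put $D=\lceil64a_T^2\rceil$ and $\epsilon=\frac12\sqrt{D/T}$, and take $T\ge2$ large enough that $\epsilon\le1$. For $j=1,\dots,D$, plant $j$ is
$$
x_{t+1}=\epsilon\,\zeta(Du_t+j)+w_t,\qquad w_t\sim\mathcal N(0,1).
$$
Because $D=T^{o(1)}$, the quantity $\epsilon D^k$ is bounded in $T$ for every $k$. By Example 1, all these plants satisfy Assumptions 1 and 2 with the same numbers.

For each plant, $H\ge\Phi(-1)>0.1$ throughout $\Gamma$, and $J^*=1+(1-\epsilon)^2$. The conditional mean of $l_{t+1}-J^*$ is always nonnegative. It is at least $\epsilon$ when $Du_t+j\notin(0,1)$. Also $l_0\ge J^*$.

Let $N_j$ count the times $t\le T-2$ at which $Du_t+j\in(0,1)$. Let $\Pr_0$ denote the law of the run on the plant $x_{t+1}=w_t$. The $D$ input intervals are disjoint, so some $j$ has $\mathbb E_0N_j\le(T-1)/D$. For this $j$, the chain rule for relative entropy gives
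$$
\mathrm{KL}(\Pr\nolimits_0\,\|\,\Pr\nolimits_j)\le\frac{\epsilon^2}2\,\mathbb E_0N_j\le\frac18.
$$
By Pinsker's inequality, $\mathbb E_jN_j\le(T-1)(1/D+1/4)\le(T-1)/2$. Therefore
$$
\mathbb E_jR_T\ge\frac{\epsilon(T-1)}2\ge\frac{\sqrt{DT}}8\ge a_T\sqrt T.\qquad\blacksquare
$$
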